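# A Short Proof of the Value Function Bounds in Compositional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In compositional reinforcement learning (RL), an agent estimates the value of a new task by combining known value functions in the same way that the rewards were combined. Adamczyk, Makarenko, Arriojas, Tiomkin and Kulkarni proved that, under convex or concave conditions, this estimate yields double-sided bounds on the optimal value function and a policy of bounded regret. Their proof uses an induction for each inequality. We derive all of these inequalities from one linear equation: the error of the estimate is the unregularized value of some policy whose reward is the Bellman residual. One argument covers standard and entropy-regularized RL, both sets of conditions, and any number of primitive tasks. It also improves the regret bounds, by a factor that can equal $1/(1-\gamma)$, and removes the horizon-dependent error term for inexact primitive values.

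## 1 Introduction

An RL agent that has solved a task with reward $r$ may later be given the reward $f(r)$. If $Q$ is the known optimal value function, a natural guess for the new optimal value function $\widetilde Q$ is $f(Q)$. The main theorem of Adamczyk et al. [1], stated as their Lemmas 4.1–4.4 and 5.1–5.4, says how good this guess is. It bounds $\widetilde Q$ on both sides, and it bounds the regret of the policy induced by $f(Q)$.

There are two kinds of RL and two sets of conditions on $f$, so the theorem consists of twelve inequalities. The original proof obtains ten of them by inductions along Bellman backups, each followed by a passage to the limit, and the other two by symmetry.

In this work, we write the error $\widetilde Q-f(Q)$ as the value of a policy in an auxiliary task. The conditions on $f$ fix the sign of the auxiliary reward. When that reward is nonnegative, the value of any policy lies between zero and the optimal value, and this is exactly the double-sided bound. The value of the zero-shot policy has the same representation, so the regret bounds follow by subtraction.

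**Main contributions**

- One short, self-contained proof of all twelve inequalities, given in Section A of the Supplementary Material.
- Stronger regret bounds, in which the discounted sum of [1] is replaced by its first term.
- Bounds for inexact primitive values without the term $2L\varepsilon/(1-\gamma)$.

## 2 Background

As in [1], we consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S,\mathcal A$, dynamics $p$, and discount factor $\gamma\in(0,1)$. For a function $v$ on $\mathcal S$, a function $q$ on $\mathcal S\times\mathcal A$, and a stochastic policy $\pi$, write
$$(Pv)(s,a)=\mathbb E_{s'\sim p(\cdot|s,a)}\,v(s'),\qquad (\pi q)(s)=\mathbb E_{a\sim\pi(\cdot|s)}\,q(s,a).$$
The symbols $\max q$ and $\min q$ denote extrema over actions, so they are functions of the state. Inequalities between functions are pointwise.

The state-value operator is
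$$(\mathcal Vq)(s)=\begin{cases}\max_a q(s,a)&\text{in standard RL,}\\[2pt] \beta^{-1}\log \mathbb E_{a\sim\pi_0(\cdot|s)}\,e^{\beta q(s,a)}&\text{in entropy-regularized RL,}\end{cases}$$
where $\beta>0$ and $\pi_0$ is the prior policy. In both cases $\mathcal V$ is monotone, commutes with adding a function of the state, and satisfies $\mathcal Vq\le\max q$.

For a reward $r$, the optimal value function and the value of a policy $\pi$ are defined by
$$Q=r+\gamma P\,\mathcal VQ,\tag{1}$$
$$Q^\pi=r+\gamma P\,(\pi Q^\pi-\kappa_\pi).\tag{2}$$
Here $\kappa_\pi=0$ in standard RL, and $\kappa_\pi=\beta^{-1}\mathrm{KL}(\pi\|\pi_0)$ in entropy-regularized RL.

The policy *induced* by a function $g$ is any greedy policy for $g$ in standard RL, and is $\pi=\pi_0e^{\beta(g-\mathcal Vg)}$ in entropy-regularized RL. In both cases it satisfies
$$\kappa_\pi=\pi g-\mathcal Vg.\tag{3}$$

Auxiliary tasks are always unregularized. For a reward $b$, the *plain value* $u$ of a policy $\sigma$ and the optimal plain value $\mathrm{Opt}[b]$ are defined by
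$$u=b+\gamma P\sigma u,\qquad \mathrm{Opt}[b]=b+\gamma P\max\mathrm{Opt}[b].$$
Each of these Bellman equations has a unique solution, since its right-hand side is a $\gamma$-contraction in the supremum norm.

**Definition 2.1.** Let $M$ **primitive tasks** differ only in their rewards $r=(r^{(1)},\dots,r^{(M)})$, and let $Q=(Q^{(1)},\dots,Q^{(M)})$ be their optimal value functions. Given $X\subseteq\mathbb R^M$ and $f:X\to\mathbb R$, the **composite task** (or **transformed task**, if $M=1$) has reward $f(r)$. Its optimal value function is $\widetilde Q$, and the value of a policy $\pi$ in it is $\widetilde Q^\pi$.

As is implicit in [1], $X$ contains the values of $r$ and $Q$ and every point at which the conditions below evaluate $f$.

**Definition 2.2.** The **zero-shot policy** $\pi_f$ is the policy induced by $f(Q)$. With $V_f=\mathcal Vf(Q)$, the **residual** is
$$\rho=f(r)+\gamma PV_f-f(Q).$$
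In the notation of [1], $\rho=r_C=-\hat r_C$.

## 3 Previous Work

Haarnoja et al. [2] proved bounds of this form for the average of two rewards in maximum-entropy RL. Adamczyk et al. [1] extended their inductive method to general $f$ and to standard RL.

Another approach corrects the estimate exactly. Generalizing Hunt et al. [3], the authors of [4] show that, in entropy-regularized RL, $\widetilde Q-f(Q)$ is the optimal soft value for reward $\rho$ and prior $\pi_f$. This identity leads to bounds in terms of the extreme values of the residual [5, 6]. It is the closest earlier route we know to the theorem of [1], but it leaves three further steps:

- The soft optimal value must be compared with an unregularized one.
- Standard RL needs its own argument, since the corresponding identity [5, Theorem 4.8] uses a different reward.
- The regret bounds must be proved separately.

We ask only that the error be the value of *some* policy. This weaker statement has the same form in both settings, and it also applies to the zero-shot policy.

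The tools we use are known. The difference of two maxima can be written as an average under a stochastic policy. Lee [7] uses this fact and attributes it to Goyal and Grand-Clément [8], and in standard RL the first identity in (6) below appears in [9, Lemma 4]. The second identity is a version of the familiar formula for policy evaluation error in terms of Bellman residuals; see, for example, [10, Lemma 1]. Pointwise residual estimates are also standard in approximate dynamic programming [11]. Finally, the sign computation (7) appears in the supplement of [1], as a check made after the inductions.

Our contribution is to show that these facts replace all of the inductions and give stronger conclusions. Each fact is proved below.

## 4 Standard and Entropy-Regularized RL

### 4.1 Transformation of Primitive Task

We first take $M=1$. Every statement holds in both kinds of RL, so Lemma 4.$j$ below covers both Lemma 4.$j$ and Lemma 5.$j$ of [1]. We do not need the boundedness and continuity of $f$ assumed there. Proofs are in the Supplementary Material.

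**Lemma 4.1 (Convex Conditions).** *Suppose that:*

1. *$f$ is convex, or the dynamics are deterministic;*
2. *$f(x+y)\le f(x)+f(y)$ and $f(\gamma x)\le\gamma f(x)$ for all $x,y\in X$;*
3. *$f(\mathcal Vq)\le\mathcal Vf(q)$ for all $q:\mathcal S\times\mathcal A\to X$.*

*Then, with $C=\mathrm{Opt}[\rho]$,*
$$f(Q)\le\widetilde Q\le f(Q)+C.\tag{4}$$
*The same bounds hold for $\widetilde Q^{\pi_f}$.*

Since $\widetilde Q$ and $\widetilde Q^{\pi_f}$ lie in one interval of width $C$, the regret is at most $C$. The next result recovers and sharpens the regret bound of [1].

**Lemma 4.2.** *Assume the convex conditions, and let $D$ be the plain value of $\pi_f$ for the reward*
$$r_D=\gamma P\big[\max\big(f(Q)+C\big)-V_f\big].$$
*Then $\widetilde Q-\widetilde Q^{\pi_f}\le r_D\le D$.*

Reversing the conditions moves the interval to the other side of $f(Q)$.

**Lemma 4.3 (Concave Conditions).** *Suppose that conditions 1–3 hold with "concave" in place of "convex" and with all inequalities reversed. Then, with $\hat C=\mathrm{Opt}[-\rho]$,*
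$$f(Q)-\hat C\le\widetilde Q\le f(Q).\tag{5}$$
*The same bounds hold for $\widetilde Q^{\pi_f}$.*

**Lemma 4.4.** *Assume the concave conditions, and let $\hat D$ be the plain value of $\pi_f$ for the reward*
$$\hat r_D=\gamma P\pi_f\hat C.$$
*Then $\widetilde Q-\widetilde Q^{\pi_f}\le\hat r_D\le\hat D$.*

In standard RL we have $\pi_f f(Q)=V_f$, so $r_D$ and $\hat r_D$ agree with the longer expressions in Lemmas 4.2 and 4.4 of [1].

The main text of [1] calls $D$ a "soft value" in Lemma 5.2, whereas its supplement states and proves the bound for the plain value. We follow the supplement. The bound would be false if an entropy cost were subtracted from $D$ (Section C.2).

### 4.2 Generalization to Composition of Primitive Tasks

Lemmas 4.1–4.4 hold for every $M$, with $x,y$ read as vectors and with $P$ and $\mathcal V$ acting on each coordinate. Section A proves them in this generality.

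Conditions 1 and 2 are then joint conditions on the vector argument. This is the form that the proof in [1] uses, and its examples (maximum, minimum and linear combinations) satisfy it in the appropriate direction. The statements in [1] speak of conditions on each argument separately. Section C.1 shows that the bounds fail under that literal reading.

## 5 Example

A one-state task shows how much the regret bound gains. Consider standard RL with three actions and the AND composition $f=\min$, which satisfies the concave conditions. Put $H=1/(1-\gamma)$, fix $0<\eta<1$, and let
$$r^{(1)}=(1-\eta,\,1,\,0),\qquad r^{(2)}=(1,\,0,\,1/\gamma).$$
Then $Q^{(1)}=(H-\eta,H,H-1)$ and $Q^{(2)}=r^{(2)}+H$. Hence $f(Q)=Q^{(1)}$, and $\pi_f$ selects the second action. The composite reward is $(1-\eta,0,0)$ and $\rho=(0,-1,0)$, so $\hat C=H$ at the second action. Therefore
$$\widetilde Q-\widetilde Q^{\pi_f}=(1-\eta)\gamma H,\qquad \hat r_D=\gamma H,\qquad \hat D=\gamma H^2.$$
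The bound $\hat r_D$ becomes exact as $\eta\to0$, while $\hat D$ exceeds it by the factor $H$.

## 6 Discussion

The proof gives each ingredient a single role. The conditions on $f$ determine the sign of $\rho$, so the bounds hold whenever that sign is known, whatever the reason. Entropy regularization affects the residual and the policies, but leaves the form of the linear equation unchanged. This explains why the same unregularized optimal value bounds the error in both kinds of RL.

The proof also explains the improvement in regret. The functions $C$ and $\hat C$ already accumulate the residual over the whole future, and $D$ and $\hat D$ accumulate it a second time. The second sum is unnecessary, both in [1] and in the finite-MDP version of [2, Theorem 1].

---

# Supplementary Material

## A Proofs for Standard and Entropy-Regularized RL

We start with a textbook fact about policy values.

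**Lemma A.1.** *If $u=b+\gamma P\sigma u$ for a policy $\sigma$, then $u\le\mathrm{Opt}[b]$. If also $b\ge0$, then $u\ge b\ge0$.*

*Proof.* Any $h$ with $h\ge\gamma P\sigma h$ is nonnegative, because its smallest entry $m$ satisfies $m\ge\gamma m$. This applies to $h=\mathrm{Opt}[b]-u$, since a maximum is at least an average. If $b\ge0$, it also applies to $h=u$, and then $u-b=\gamma P\sigma u\ge0$. ∎

The next lemma says that both errors of interest are policy values.

**Lemma A.2.** *Let $g:\mathcal S\times\mathcal A\to\mathbb R$ be arbitrary, with induced policy $\pi$ and residual $b=f(r)+\gamma P\mathcal Vg-g$. Put $u=\widetilde Q-g$ and $w=\widetilde Q^\pi-g$. There is a policy $\sigma$ with $\sigma u=\mathcal V\widetilde Q-\mathcal Vg$, and*
$$u=b+\gamma P\sigma u,\qquad w=b+\gamma P\pi w.\tag{6}$$

*Proof.* Applying $\mathcal V$ to $g+\min u\le\widetilde Q\le g+\max u$ gives
$$\min u\le\mathcal V\widetilde Q-\mathcal Vg\le\max u.$$
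At each state $s$, the middle term is therefore a weighted average of the numbers $u(s,\cdot)$. Let $\sigma(\cdot|s)$ be the weights. Using (3), equations (1) and (2) for the composite task become
$$\widetilde Q=f(r)+\gamma P(\mathcal Vg+\sigma u),\qquad \widetilde Q^\pi=f(r)+\gamma P(\mathcal Vg+\pi w).$$
Subtracting $g$ gives (6). ∎

Now take $g=f(Q)$, so that $b=\rho$ and $\pi=\pi_f$.

*Proof of Lemmas 4.1 and 4.3.* The convex conditions 2, 1 and 3, in that order, give
$$f(Q)=f(r+\gamma P\mathcal VQ)\le f(r)+\gamma f(P\mathcal VQ)\le f(r)+\gamma Pf(\mathcal VQ)\le f(r)+\gamma PV_f.\tag{7}$$
The middle inequality is Jensen's, and is an equality for deterministic dynamics. Thus $\rho\ge0$. By (6) and Lemma A.1, both $u$ and $w$ lie between $0$ and $C$.

Under the concave conditions (7) is reversed, so $-\rho\ge0$. By the negative of (6) and Lemma A.1, both $-u$ and $-w$ lie between $0$ and $\hat C$. ∎

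*Proof of Lemmas 4.2 and 4.4.* By (6), the regret is $u-w=\gamma P(\sigma u-\pi_fw)$. In the convex case $w\ge0$ and $\mathcal V\widetilde Q\le\max(f(Q)+C)$, so
$$u-w\le\gamma P\sigma u=\gamma P(\mathcal V\widetilde Q-V_f)\le r_D.$$
In the concave case $u\le0$ and $-w\le\hat C$, so
$$u-w\le\gamma P\pi_f(-w)\le\hat r_D.$$
In each chain the second expression is nonnegative, and hence so is the last. Lemma A.1 then gives $r_D\le D$ and $\hat r_D\le\hat D$, respectively. ∎

This completes the proof of the main theorem.

## B Extension for Error-Prone $Q$-Values

Suppose that only an $X$-valued estimate $\bar Q$ of $Q$ is known, and let $\bar\rho=f(r)+\gamma P\mathcal Vf(\bar Q)-f(\bar Q)$.

**Corollary B.1.** *Let $\|\bar Q-Q\|_\infty\le\varepsilon$, and let $f$ be $L$-Lipschitz for the supremum norm. Under the convex conditions,*
$$f(\bar Q)-L\varepsilon\le\widetilde Q\le f(\bar Q)+\mathrm{Opt}[\bar\rho].$$
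*Under the concave conditions,*
$$f(\bar Q)-\mathrm{Opt}[-\bar\rho]\le\widetilde Q\le f(\bar Q)+L\varepsilon.$$

*Proof.* The bounds containing $L\varepsilon$ follow from (4), (5) and $|f(\bar Q)-f(Q)|\le L\varepsilon$. For the other two, apply Lemma A.2 with $g=f(\bar Q)$. The first part of Lemma A.1 needs no sign assumption, and gives $\pm u\le\mathrm{Opt}[\pm\bar\rho]$. ∎

These are Lemmas 4.1A and 4.3A of [1] with the term $2L\varepsilon/(1-\gamma)$ removed.

## C Counterexamples to Alternative Readings

This section justifies the two readings of [1] adopted in Section 4, and is not used in the proofs. Like the examples in [1], the functions below are continuous and bounded on bounded sets.

### C.1 Conditions on Each Argument Separately

Take any MDP in standard RL with $\gamma=1/2$ and two primitive rewards identically equal to $-1$. Then $Q\equiv(-2,-2)$. Consider
$$f_1(x,y)=xy\ \text{ on }(-\infty,0]^2,\qquad f_2(x,y)=\max\{0,-x,-y,-x-y-1\}\ \text{ on }\mathbb R^2.$$
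Both are nonincreasing in each argument, so both satisfy condition 3.

The function $f_1$ is linear in each argument, and so meets the wording of Section 4.2 of [1].

The function $f_2$ meets the wording of the supplement of [1]. It is jointly convex and vanishes at the origin, so $f_2(\gamma x,\gamma y)\le\gamma f_2(x,y)$. It is symmetric, and it is subadditive in each argument because
$$f_2(x+x',y)\le f_2(x,y)+\max\{0,-x'\}\le f_2(x,y)+f_2(x',y).$$

Both composite rewards equal $1$, so $\widetilde Q\equiv2$. However, $f_1(Q)\equiv4$ and $f_2(Q)\equiv3$, so the lower bound in (4) fails.

### C.2 An Entropy Cost in $D$

Take two actions, a uniform prior, $\beta=1$ and $\gamma=1/2$. Let $f(x)=\max\{x,0\}$, which satisfies the convex conditions.

From state $s_0$, both actions lead to $s_1$ with reward $0$. At $s_1$, both actions earn $d>0$. The first leads to an absorbing state with reward $0$ per step, and the second to an absorbing state with reward $-d$ per step.

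At $s_1$ we have $f(Q)=(d,0)$, $C=(0,d)$ and $\widetilde Q=\widetilde Q^{\pi_f}=(d,d)$. The zero-shot policy takes the second action with probability $t=1/(1+e^d)$. Its entropy cost there is $k=(1-t)d-V_f(s_1)$, which tends to $\log2$ as $d\to\infty$. The regret at $s_0$ is $k/2$.

The reward $r_D$ equals $(d-V_f(s_1))/2$ at $s_0$ and vanishes elsewhere. If the entropy cost were included, the value of $\pi_f$ for this reward at $s_0$ would be
$$\tfrac12\big(d-V_f(s_1)-k\big)=\tfrac12\,td,$$
which tends to $0$. For large $d$ this is smaller than the regret, so that version of the bound fails.
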